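\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{Gaussian Multiple Descriptions\\ at Incremental Excess Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a white Gaussian source is encoded into $K$ descriptions whose rates add up to the rate-distortion function. Each description then carries a share of the source variance, and a subset of descriptions recovers at best the sum of its shares. A small excess rate $\Delta$ can lower these side distortions by amounts of order $\sqrt{\Delta}$.

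We determine exactly which improvements of this order are possible as $\Delta\to0$. The result holds for every $K$, every fixed central distortion, and separate quadratic distortion constraints on all subsets. We assume that, in the limit, every description has a positive share and recovers it when received alone. The region is described by decompositions of the identity into positive semidefinite matrices of unrestricted size. It is attained by vector Gaussian test channels with linear decoding. For the sum-rate, one scalar test channel suffices when $K\le3$, time sharing suffices and can be necessary when $K=4$, and noncommuting matrices can be necessary when $K=5$.

The converse rests on a low-SNR theorem that is uniform in the dimension. Given one weak observation, any sub-Gaussian vector conveys, to second order, as much information through a Gaussian test channel as a Gaussian vector with the same conditional covariance.
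\end{abstract}

\section{Introduction}

The rate-distortion function (RDF) of a unit-variance white Gaussian source under mean squared error is
\begin{equation}
R(D)=\tfrac12\log(1/D),\qquad 0<D<1 .
\end{equation}
In the multiple descriptions problem, the rate is divided among $K$ descriptions, and each of the $2^K-1$ nonempty subsets of descriptions has its own distortion constraint. If $D$ is the central distortion, obtained from all the descriptions, then the amount by which the sum-rate exceeds $R(D)$ is called the excess rate. The problem is to find what this excess can buy for the other receivers.

Earlier answers are of three kinds: exact solutions for special families of receivers, approximations, and constructions. Of the first kind is the solution for $K=2$ by Ozarow~\cite{ozarow} and El Gamal and Cover~\cite{egc}. Ahlswede~\cite{ahlswede} solved the two-description problem without excess rate for general discrete sources. For larger $K$, Ozarow's argument has been extended to individual and central receivers~\cite{wv1,chen}, to one symmetric level of receivers together with the central one~\cite{wv2} (see also~\cite{ssc}), and to receivers that form a tree~\cite{chen,xcw}. Some further asymmetric cases are solved in~\cite{var}. Results of the second kind determine the region within a constant number of bits, for symmetric constraints~\cite{tmd} or for $K=3$~\cite{mtd}. Such a gap does not resolve small excess rates. Constructions include random codes~\cite{vkg,ppr} and correlating transforms~\cite{wovr,gk}. The latter are designed for small excess rates, but to our knowledge no matching converse has been available for a general family of receivers.

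{\O}stergaard and Zamir~\cite{oz} asked when descriptions can be individually and jointly optimal. Using the I-MMSE relation~\cite{gsv}, they showed that weak independent Gaussian test channels achieve this to first order in the rate, relative to the additive RDF. They also showed that every fixed source looks Gaussian through such a channel. This approach was developed further in~\cite{oez}.

In this paper we apply the same idea to an increment of \emph{excess} rate, on top of descriptions of arbitrary resolution. We find the region of rates and side distortions, to order $\sqrt{\Delta}$ in the distortions, as the excess rate $\Delta$ tends to zero. All subsets may be constrained, and no symmetry is required. We do require each description to recover, by itself, its positive share of the variance.

The answer has a simple form. Description $i$ is assigned a positive semidefinite matrix $A_i$, where $\sum_iA_i=(1-D)\Id$. Giving descriptions $i$ and $j$ a small correlation $c$ costs an excess rate of $c^2/(2\tau(A_iA_j))$, where $\tau$ is the normalized trace. It lowers the distortion by $c$ at every receiver that holds exactly one of the two. The costs and gains of different pairs add, and no code does better. With five descriptions, it can be strictly better to use matrices that do not commute.

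The main difficulty is to extract the matrices from an arbitrary block code. The usual low-SNR expansions~\cite{gsv,oz,pv} concern a fixed input, and they fail when the input changes with the block length. We prove an expansion that is uniform in the dimension. The price is a small amount of side information.

\section{Background}

We recall one coding theorem and the basic identities of the Gaussian channel. Logarithms are natural, and $[K]=\{1,\dots,K\}$ with $K\ge2$. For numbers $a_i$ we write $a(S)=\sum_{i\in S}a_i$, and for matrices $A_S=\sum_{i\in S}A_i$. Scalar functions such as $\log x$, $\min(x,\kappa)$ and $(x-\kappa)_+$ act on symmetric matrices through their eigenvalues.

The total correlation of $U=(U_1,\dots,U_K)$ is $T(U)=\sum_iI(U_i;U_{<i})$. It is the divergence of the joint law from the product of the marginals, so it does not increase when the components are processed separately. Whenever the terms are finite,
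\begin{equation}\label{eq:tc}
T(U)-T(U|W)=\sum_iI(U_i;W)-I(U;W).
\end{equation}

\subsection{Multiple Descriptions}

A code of length $n$ maps $X\sim\mathcal N(0,\Id_n)$ to indices $M=(M_1,\dots,M_K)$. Receiver $S$ estimates $X$ from $M_S=(M_i)_{i\in S}$. A tuple $(R_i,D_S)$ is \emph{achievable} if, for every $\epsilon>0$, there is a code in which $M_i$ takes at most $\exp(n(R_i+\epsilon))$ values and receiver $S$ has mean squared error at most $D_S+\epsilon$ per sample.

\begin{theorem}[\cite{vkg}; see~\cite{wv1} for vector sources]\label{theo:vkg}
Let $X\sim\mathcal N(0,\Id_p)$ and $Y_1,\dots,Y_K$ be jointly Gaussian. A tuple is achievable if, for every nonempty $S$,
\begin{equation}\label{eq:vkg}
p\sum_{i\in S}R_i\ge T(Y_S)+I(X;Y_S),\qquad pD_S\ge\E|X-\E[X|Y_S]|^2 .
\end{equation}
\end{theorem}

\subsection{The Incremental Gaussian Channel}

Let $U\in\R^N$ have finite moments of all orders, and let $B$ be an independent standard Brownian motion in $\R^N$. Put
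\begin{equation}\label{eq:channel}
Z_u=uU+B_u,\qquad m_u=\E[U|Z_u],\qquad Q_u=\cov(U|Z_u).
\end{equation}
Thus $Z_u$ is an observation at SNR $u$. It is a sufficient statistic for $U$ given the path up to time $u$.

\begin{theorem}[\cite{gsv,pp}]\label{theo:immse}
For $u>0$, the Jacobian of $m_u$ with respect to $Z_u$ is $Q_u$, and
\begin{equation}
\frac{\mathrm d}{\mathrm du}I(U;Z_u)=\frac12\E\tr Q_u,\qquad
\frac{\mathrm d}{\mathrm du}\E\tr Q_u=-\E\tr Q_u^2 .
\end{equation}
\end{theorem}

\section{Incremental Excess Rate}

\subsection{The Rate-Distortion Region}

Fix $D\in(0,1)$ and shares $\delta_1,\dots,\delta_K>0$ with $\sum_i\delta_i=1-D$. Dividing the samples among the descriptions achieves $D_S=1-\delta(S)$ at sum-rate $R(D)$. If zero shares are also allowed, these points dominate all others without excess rate (Remark~\ref{rem:face}). We now move away from such a point.

Let $\mathcal S$ be any family of nonempty proper subsets of $[K]$, for example all of them. Consider $r\in\R^K$ with $\sum_ir_i=R(D)$, together with $\zeta\in\R^{\mathcal S}$ and $e\ge0$. We call $(r,\zeta,e)$ \emph{attainable} if there are achievable tuples, indexed by $\eta\downarrow0$, such that
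\begin{align}
&R_i\to r_i,\qquad \sum_iR_i\le R(D)+e\eta^2+o(\eta^2),\qquad D_{[K]}\le D,\label{eq:att1}\\
&D_{\{i\}}\le1-\delta_i+o(1)\qquad(i\in[K]),\label{eq:att2}\\
&D_S\le1-\delta(S)-\zeta_S\,\eta+o(\eta)\qquad(S\in\mathcal S).\label{eq:att3}
\end{align}
Condition~\eqref{eq:att2} says that each description can be used alone. It follows from~\eqref{eq:att3} when $\mathcal S$ contains the singletons.

Let $A_1,\dots,A_K$ be real positive semidefinite $p\times p$ matrices with $\sum_iA_i=(1-D)\Id$, and let $\tau=\frac1p\tr$. Their \emph{profile} is the collection of numbers
\begin{equation}
a_i=\tau(A_i),\qquad t_{ij}=\tau(A_iA_j),\qquad f_S=-\tfrac12\tau\log(\Id-A_S).
\end{equation}
Let $\mathcal P$ be the closure of the set of profiles, over all $p\ge1$. It is compact, and direct sums show that it is convex. Let $\mathcal P_\delta$ be the part of $\mathcal P$ on which $a=\delta$.

\begin{theorem}\label{theo:main}
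Fix $K$, $D$, positive shares $\delta$, and $\mathcal S$. A triple $(r,\zeta,e)$ is attainable in the sense of~\eqref{eq:att1}--\eqref{eq:att3} if and only if there are a profile $(\delta,t,f)\in\mathcal P_\delta$, real numbers $\gamma_{ij}=\gamma_{ji}$, and real numbers $\ell_i$ with $\sum_i\ell_i=0$, such that
\begin{align}
r(S)&\ge f_S &&(S\subseteq[K]),\label{eq:r}\\
\zeta_S&\le\ell(S)+\sum_{i\in S,\,j\notin S}\gamma_{ij}&&(S\in\mathcal S),\label{eq:zeta}\\
e&\ge\sum_{i<j}\frac{\gamma_{ij}^2}{2t_{ij}}.\label{eq:e}
\end{align}
Here $0/0=0$ and $c/0=\infty$ for $c>0$. Every attainable triple is attained by vector Gaussian test channels, with decoders that add the received codewords.
\end{theorem}

The numbers $\ell_i$ adjust the shares, and $\eta\gamma_{ij}$ is the correlation between two descriptions.

\begin{remark}
The Gram matrices $(t_{ij})$ of positive semidefinite matrices form the completely positive semidefinite cone of Laurent and Piovesan~\cite{lp}. We give no bound on $p$ in general, although the formulas below are finite-dimensional in several cases. We also do not claim that the error terms are uniform in $K$, $D$ or $\delta$. Without~\eqref{eq:att2}, binning across descriptions can save rate, and that case is not covered.
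\end{remark}

\subsection{Weighted Side Distortions}

Let $\mathcal A$ be the set of pairs $(\zeta,e)$ that are attainable with some $r$. Call weights $w_S\ge0$ on $\mathcal S$ \emph{balanced} if $\sum_{S\ni i}w_S=1$ for every $i$. Up to scaling, these are the loss statistics under which all descriptions are equally likely to arrive. Let $d_{ij}$ be the total weight of the sets that contain exactly one of $i$ and $j$. This is a pseudometric on $[K]$.

\begin{corollary}\label{cor:weights}
For balanced weights and any $e\ge0$,
\begin{equation}\label{eq:Gamma}
\max_{\zeta:\,(\zeta,e)\in\mathcal A}\ \sum_Sw_S\zeta_S=\sqrt{2e\,\Gamma},\qquad
\Gamma=\max_{\mathcal P_\delta}\sum_{i<j}d_{ij}^2t_{ij}.
\end{equation}
If $d$ embeds isometrically in a Euclidean space, then $\Gamma=\sum_{i<j}d_{ij}^2\delta_i\delta_j$, and $p=1$ is optimal.
\end{corollary}

\begin{corollary}\label{cor:sym}
Let the shares $\delta_i$ be equal, let the rates $r_i$ be equal, and let $\mathcal S$ contain all nonempty proper subsets, with $\zeta_S=\zeta_{|S|}$. Then $(r,\zeta,e)$ is attainable if and only if
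\begin{equation}\label{eq:sym}
\zeta_k\le\frac{2(1-D)\,k(K-k)}{K\sqrt{K(K-1)}}\,\sqrt e,\qquad k=1,\dots,K-1 .
\end{equation}
\end{corollary}

For $k=1$, this agrees with~\cite{ozarow,wv1}. For $1<k<K$, expanding the two-level bound of~\cite{wv2} gives a coefficient that is larger by the factor $\sqrt{(K-1)/(K-k)}$. That bound does not impose~\eqref{eq:att2}. The factor is therefore the exact price of making each description usable alone.

\subsection{Conditions for Optimality of Scalar Test Channels}

Let $\mathcal A_1\subseteq\mathcal A_{\rm diag}\subseteq\mathcal A$ be the sets obtained from Theorem~\ref{theo:main} by allowing only $p=1$, or only limits of profiles of diagonal matrices. They correspond to one scalar Gaussian test channel and to time sharing among such channels.

\begin{corollary}\label{cor:scalar}
The following hold for every $D\in(0,1)$.
\begin{enumerate}
\item If $K\le3$, then $\mathcal A=\mathcal A_1$.
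\item If $K=4$, then $\mathcal A=\mathcal A_{\rm diag}$. The matrix $t$ ranges over all positive semidefinite matrices with nonnegative entries and row sums $(1-D)\delta_i$.
\item Let the shares be equal, and let $\mathcal S$ contain the cyclically adjacent pairs $\{i,i+1\}$. Then $\mathcal A\ne\mathcal A_1$ for $K=4$, and $\mathcal A\ne\mathcal A_{\rm diag}$ for $K=5$.
\item For any $K$, evaluate~\eqref{eq:vkg} with $p=1$ and arbitrary test channels, Gaussian or not, and allow time sharing. The pairs $(\zeta,e)$ attained by the resulting tuples all lie in $\mathcal A_{\rm diag}$.
\end{enumerate}
\end{corollary}

As an illustration, take five descriptions with equal shares, and give weight $1/2$ to each adjacent pair. One scalar test channel gives the value $(1-D)^2$ for the objective that defines $\Gamma$. Time sharing gives at most $\frac{16}{15}(1-D)^2\approx1.067(1-D)^2$. Assigning the descriptions to five equally spaced lines in the plane gives $\frac{15+3\sqrt5}{20}(1-D)^2\approx1.085(1-D)^2$. Hence pairs of independent source samples should pass through the test channel together. This pentagon is a known example separating the completely positive semidefinite cone from the completely positive cone~\cite{fgprt,lp}.

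\subsection{Weak Gaussian Test Channels in High Dimension}

We call $U$ \emph{$\sigma$-sub-Gaussian} if $\E\exp(\xi^TU)\le\exp(\sigma^2|\xi|^2/2)$ for all $\xi$. By Jensen's inequality, conditional expectation preserves this property. In particular, $\E[X|M_S]$ is $1$-sub-Gaussian for every code. By H\"older's inequality, the parameters $\sigma$ add when vectors are added.

\begin{lemma}\label{lem:dv}
If $U$ is $\sigma$-sub-Gaussian and $W$ is arbitrary, then
\begin{align}
\E|\E[U|W]|^2&\le2\sigma^2I(U;W),\label{eq:dv1}\\
\E\tr(\cov(U|W)-2\sigma^2)_+&\le4\sigma^2I(U;W).\label{eq:dv2}
\end{align}
\end{lemma}

For a fixed sub-Gaussian input, $I(U;Z_s)$ equals $\frac12\log\det(\Id+s\cov U)$ up to $o(s^2)$~\cite{pv}. This is not uniform in the dimension. For example, let $U$ be zero or standard Gaussian in $\R^N$, with equal probabilities. As $N\to\infty$, the difference per coordinate tends to $s^2/16+O(s^3)$. A weak observation reveals which of the two cases has occurred. The next theorem shows that a weak observation removes every obstruction of this order, for any sub-Gaussian input.

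\begin{theorem}\label{theo:lowsnr}
For each $\sigma>0$ there are $C,s_0>0$ with the following property. Let $U\in\R^N$ be $\sigma$-sub-Gaussian, let $0<s<s_0$, and put $L=\log(1/s)$. Define the average
\[
\Av g=\frac8L\int_{s^{1/4}}^{s^{1/8}}g(u)\,\frac{\mathrm du}{u}.
\]
Then, with the notation~\eqref{eq:channel} and $\bar Q_u=\E[Q_u|U]$,
\begin{align}
\Av\E\tr(Q_u-\bar Q_u)^2&\le CN/L,\label{eq:ls1}\\
\Av\E\tr(Q_u-2\sigma^2)_+^2&\le CN/\sqrt L,\label{eq:ls2}\\
\Av\Big[\tfrac12\E\log\det(\Id+sQ_u)-I(U;Z_{u+s}|Z_u)\Big]&\le CNs^2/\sqrt L.\label{eq:ls3}
\end{align}
\end{theorem}

The bracket in~\eqref{eq:ls3} is nonnegative. It is the mean divergence of the law of $Z_{u+s}-Z_u$ given $Z_u$ from the Gaussian law with the same mean and covariance.

Simplifying a measure by conditioning on a Gaussian observation is the idea of stochastic localization. The closest results that we know are those of Eldan~\cite{eldan} and El Alaoui and Montanari~\cite{em}, which bound the conditional covariance in terms of the inverse SNR. Theorem~\ref{theo:lowsnr} controls it at a constant level while the SNR tends to zero, and it identifies the second-order term of the information.

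The next lemma turns this into a lower bound on the cost of correlation. Its proof uses a vector form of Ozarow's auxiliary variable~\cite{ozarow}, formed from the reconstructions instead of the source.

\begin{lemma}\label{lem:price}
Fix $K$ and $\sigma$. Along a sequence $\eta\to0$, let $U=(U_1,\dots,U_K)\in(\R^n)^K$ be $\sigma$-sub-Gaussian with $T(U)=O(n\eta^2)$. The dimension $n$ may depend arbitrarily on $\eta$. Then one can choose $u\to0$ with the following properties. Let $\tilde A_i$ be the $n\times n$ diagonal blocks of $\min(Q_u,2\sigma^2)$. Then
\begin{equation}\label{eq:block}
\E\tr\big(Q_u-\mathrm{diag}(\tilde A_1,\dots,\tilde A_K)\big)^2=o(n),
\end{equation}
and, for every fixed choice of real numbers $\lambda_{ij}$,
\begin{equation}\label{eq:price}
T(U)\ge\sum_{i<j}\Big(\eta\lambda_{ij}\E[U_i^TU_j]-\frac{\eta^2\lambda_{ij}^2}{2}\E\tr(\tilde A_i\tilde A_j)\Big)-o(n\eta^2).
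\end{equation}
\end{lemma}

Finally, we must account for nonlinear decoders. The following lemma shows that their gains can be absorbed into the shares. For independent indices, it reduces to the variance drop inequality (see~\cite{mb}).

\begin{lemma}\label{lem:shares}
Let $z$ be a $\sigma$-sub-Gaussian function of $M=(M_1,\dots,M_K)$, where $T(M)<\infty$, and let $\theta>0$. There are $b_1,\dots,b_K\ge0$ such that
\[
b([K])\le\E|z|^2+2T(M)/\theta,\qquad
\E|\E[z|M_S]|^2\le(1+\theta\sigma^2)\,b(S)\quad\text{for all }S.
\]
\end{lemma}

\begin{remark}\label{rem:face}
Without excess rate, \eqref{eq:sum} below gives $T(M)=o(n)$ and $\E|\E[X|M]|^2=n(1-D)+o(n)$. Apply Lemma~\ref{lem:shares} to $z=\E[X|M]$, with $\theta\to0$ slowly. It follows that $D_S\ge1-\delta(S)$ for all $S$, for some nonnegative shares that sum to $1-D$.
\end{remark}

\appendix

For random vectors, write $\langle U,V\rangle=\frac1n\E[U^TV]$ and $\|U\|^2=\langle U,U\rangle$. For random matrices of any size, write $\tau=\frac1n\tr$, $\|A\|^2=\E\tau(A^TA)$ and $\|A\|_1=\E\tau|A|$. The normalizing integer $n$ is specified in each proof.

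We use two elementary inequalities. If $G$ is a standard Gaussian vector independent of $U$, then Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\E[FG^T|U]\|\le\|F\|.
\end{equation}
For symmetric $A$, the Frobenius norm of $(A-\kappa)_+$ is the distance from $A$ to the set of symmetric matrices bounded above by $\kappa\Id$. Hence
\begin{equation}\label{eq:dist}
\|(A-\kappa)_+\|\le\|A-A'\|+\|(A'-\kappa)_+\|.
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dv}]
By the Donsker--Varadhan inequality, $\E g(U,W)\le I(U;W)$ whenever $\E\exp g(U,w)\le1$ for every $w$. The choice $g=\xi^TU-\sigma^2|\xi|^2/2$, with $\xi=\E[U|W=w]/\sigma^2$, gives~\eqref{eq:dv1}.

For a fixed orthogonal projection $P$ of rank $k$ and an independent standard Gaussian $G$,
\[
\E\exp\frac{|PU|^2}{4\sigma^2}=\E\exp\frac{G^TPU}{\sqrt2\,\sigma}\le\E\exp\frac{|PG|^2}{4}=2^{k/2}\le\exp(k/2).
\]
Let $P(W)$ project onto the eigenvectors of $\cov(U|W)$ with eigenvalues above $2\sigma^2$. Take $g=|PU|^2/(4\sigma^2)-\frac12\tr P$. Since $\E|PU|^2\ge\E\tr(P\cov(U|W))$, we obtain~\eqref{eq:dv2}.
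\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:lowsnr}]
Take $n=N$ and $\kappa=2\sigma^2$. All constants depend only on $\sigma$. Put $\Phi(u)=\|m_u\|^2$ and $\varphi(u)=\Phi(u)/u$. By Theorem~\ref{theo:immse}, $\Phi'(u)=\|Q_u\|^2$ and $I(U;Z_u)\le nu\sigma^2/2$. Lemma~\ref{lem:dv} then gives
\begin{equation}\label{eq:apriori}
0\le\varphi\le\sigma^4,\qquad \E\tau(Q_u-\kappa)_+\le2\sigma^4u .
\end{equation}

\emph{Step 1: the estimate consists mostly of noise.}
Let $Z_u'$ be a copy of $Z_u$ that is conditionally independent of it given $U$, and let $m_u'$ be the corresponding estimate. The pair is equivalent to one observation at SNR $2u$. Therefore
\[
I(Z_u;Z_u')=2I(U;Z_u)-I(U;Z_{2u})=\frac n2\int_0^u\big(\Phi(u+v)-\Phi(v)\big)\,\mathrm dv\le n\sigma^4u^2 .
\]
Since $m_u$ is $\sigma$-sub-Gaussian, \eqref{eq:dv1} yields
\begin{equation}\label{eq:beta}
\beta(u):=\|\E[m_u|U]\|^2=\langle m_u,m_u'\rangle\le\|\E[m_u|Z_u']\|\,\|m_u'\|\le Cu^{3/2}.
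\end{equation}

\emph{Step 2: the estimate is nearly linear in the noise.}
Given $U$, expand $m_u$ in Hermite polynomials of $B_u/\sqrt u$. Let $h_k$ be the squared norm of the part of degree $k$. The Jacobian with respect to $B_u/\sqrt u$ is $\sqrt u\,Q_u$, which is square integrable. Thus
\[
h_0=\beta(u),\qquad h_1=u\|\bar Q_u\|^2,\qquad \sum_kh_k=\Phi(u),\qquad \sum_kkh_k=u\Phi'(u).
\]
As in the refined Poincar\'e inequality of~\cite{hk}, it follows that
\[
u\|Q_u-\bar Q_u\|^2=\sum_{k\ge2}kh_k\le2\sum_{k\ge1}(k-1)h_k=2u^2\varphi'(u)+2\beta(u).
\]
Divide by $u^2$ and integrate. By~\eqref{eq:apriori} and~\eqref{eq:beta},
\begin{equation}\label{eq:square}
\int_0^1\|Q_u-\bar Q_u\|^2\,\frac{\mathrm du}u\le C .
\end{equation}
This proves~\eqref{eq:ls1}.

\emph{Step 3: the covariance changes slowly.}
Let $J=\lceil\sqrt L\rceil$. Choose $s_0$ so that $J\ge2$ and $Js^{1/8}\le1$. For $l=1,\dots,J$, put $m^{(l)}=\E[U|Z_{lu}-Z_{(l-1)u}]$, and let $F=m_{Ju}-\sum_lm^{(l)}$. We have $\langle m_{Ju},m^{(l)}\rangle=\Phi(u)$, and $\langle m^{(l)},m^{(l')}\rangle=\beta(u)$ for $l\ne l'$. Hence
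\[
\|F\|^2=\Phi(Ju)-J\Phi(u)+J(J-1)\beta(u).
\]
Gaussian integration by parts gives $\E[FB_{Ju}^T|U]=Ju(\bar Q_{Ju}-\bar Q_u)$. By~\eqref{eq:bessel},
\[
\|\bar Q_{Ju}-\bar Q_u\|^2\le\varphi(Ju)-\varphi(u)+CJ\sqrt u .
\]
The average of $\varphi(Ju)-\varphi(u)$ telescopes and is at most $8\sigma^4(\log J)/L$. Using~\eqref{eq:square} at both $u$ and $Ju$, we conclude that
\begin{equation}\label{eq:slow}
\Av\|Q_{Ju}-Q_u\|^2\le C/\sqrt L .
\end{equation}

\emph{Step 4: large eigenvalues are negligible.}
Let $H_u=\E[Q_{Ju}|Z_u]$. Then $\|H_u-Q_u\|\le\|Q_{Ju}-Q_u\|$, and
\[
0\preceq H_u\preceq Q_u,\qquad H_u\preceq\frac{\Id}{(J-1)u}.
\]
The first bound is the law of total covariance. The second follows by comparison with the estimator $(Z_{Ju}-Z_u)/((J-1)u)$, whose error is independent of $Z_u$. By monotonicity of eigenvalues and~\eqref{eq:apriori},
\[
\|(H_u-\kappa)_+\|^2\le\frac{\E\tau(Q_u-\kappa)_+}{(J-1)u}\le\frac{2\sigma^4}{J-1}.
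\]
Together with~\eqref{eq:dist} and~\eqref{eq:slow}, this proves~\eqref{eq:ls2}.

\emph{Step 5: the information.}
For $x\ge0$, the function $x-\log(1+x)$ is increasing and at least $x^2/2-x^3/3$. Hence, for $q\ge0$,
\[
\log(1+sq)\le sq-\tfrac12s^2\min(q,\kappa)^2+Cs^3 .
\]
Also, $q^2-\min(q,\kappa)^2=(q-\kappa)_+^2+2\kappa(q-\kappa)_+$. By~\eqref{eq:apriori},
\[
\tfrac12\E\tau\log(\Id+sQ_u)\le\frac s2\E\tau Q_u-\frac{s^2}4\Phi'(u)+Cs^2\big(\|(Q_u-\kappa)_+\|^2+u+s\big).
\]
On the other hand, Theorem~\ref{theo:immse} gives
\[
\frac1nI(U;Z_{u+s}|Z_u)=\frac s2\E\tau Q_u-\frac12\int_0^s(s-v)\Phi'(u+v)\,\mathrm dv .
\]
In view of~\eqref{eq:ls2}, it remains to show that $\Av[\Phi'(u+v)-\Phi'(u)]\le C/L$ for $0\le v\le s$.

Write $a=s^{1/4}$, $b=s^{1/8}$ and $g(u)=\Phi(u+v)-\Phi(u)\ge0$. Integration by parts gives
\[
\int_a^b\frac{g'(u)}u\,\mathrm du\le\frac{g(b)}b+\frac1{a^2}\int_a^bg(u)\,\mathrm du\le\frac{\Phi(2b)}b+\frac{s\,\Phi(2b)}{a^2}\le C .
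\]
This proves~\eqref{eq:ls3}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:price}]
Constants may now depend on $K$ and on the bound for $T(U)$. Superscripts denote the $K$ components of a vector. Let $\mu_u^i=\E[U_i|Z_u^i]$ be the estimate that uses only the $i$th observation. By Theorem~\ref{theo:immse}, for every $v$,
\[
\frac n2\int_0^v\|m_u-\mu_u\|^2\,\mathrm du=\sum_iI(U_i;Z_v^i)-I(U;Z_v)=T(Z_v)\le T(U).
\]
Take $s=\eta(\log(1/\eta))^{1/8}$. Then $s/\eta\to\infty$ and $s^2/\sqrt L=o(\eta^2)$. The last display implies
\begin{equation}\label{eq:local}
\Av\big[u\|m_u-\mu_u\|^2\big]\le C\eta^2/L .
\end{equation}
The quantities averaged in~\eqref{eq:ls1}--\eqref{eq:ls3} and~\eqref{eq:local} are nonnegative. By Markov's inequality, some $u\in[s^{1/4},s^{1/8}]$ satisfies all four bounds without averaging, with $C$ replaced by $5C$. Fix this $u$, write $W=Z_u$, and drop the subscript $u$.

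\emph{The off-diagonal blocks.}
Let $i\ne j$. Since $\mu^i$ does not depend on $B^j$, integration by parts gives $\E[(m^i-\mu^i)(B^j)^T|U]=u\bar Q_{ij}$. By~\eqref{eq:bessel},
\[
\|\bar Q_{ij}\|\le\|m-\mu\|/\sqrt u\le C\eta/u\to0 .
\]
We also have $\|Q-\bar Q\|\to0$ and $\|Q-\min(Q,2\sigma^2)\|\to0$. This proves~\eqref{eq:block}.

We need the traces of these blocks more precisely. By~\eqref{eq:apriori}, $\|\mu\|\le\|m\|\le C\sqrt u$. Since $I(Z^i;Z^j)\le T(U)$, inequality~\eqref{eq:dv1} gives $|\langle\mu^i,\mu^j\rangle|\le C\eta\sqrt u$. Moreover,
\[
|\langle m^i,m^j\rangle-\langle\mu^i,\mu^j\rangle|\le C\sqrt u\,\|m-\mu\|\le C\eta/\sqrt L .
\]
Consequently,
\begin{equation}\label{eq:offtrace}
\E\tau Q_{ij}=\langle U_i,U_j\rangle-\langle m^i,m^j\rangle=\langle U_i,U_j\rangle+o(\eta).
\end{equation}

\emph{The auxiliary variable.}
Let $\Lambda$ be a fixed positive definite $K\times K$ matrix with off-diagonal entries $\lambda_{ij}$, and put $\hat\Lambda=\Lambda\otimes\Id_n$. Let $V$ be $U$ plus independent Gaussian noise of covariance $(\eta\hat\Lambda)^{-1}$.

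We have $\sum_iI(U_i;W)\ge\sum_iI(U_i;Z^i)\ge I(U;W)$. Two applications of~\eqref{eq:tc} therefore give
\begin{align}
T(U)\ge T(U|W)&\ge\sum_iI(U_i;V|W)-I(U;V|W)\notag\\
&=(K-1)I(U;V|W)-\sum_iI(U;V|U_i,W).\label{eq:ozarow}
\end{align}
For small $\eta$ we have $\eta\Lambda\preceq s\Id$. Thus $V$ can be obtained by adding independent Gaussian noise to an observation at SNR $s$. This does not increase the divergence from the Gaussian law with the same mean and covariance. By our choice of $u$ and~\eqref{eq:ls3},
\[
I(U;V|W)\ge\tfrac12\E\log\det(\Id+\eta\hat\Lambda Q)-o(n\eta^2).
\]
Let $Q^{(i)}$ be $Q$ with its $i$th block row and column set to zero. Subtract $U_i$ from the $i$th component of $V$, and apply the Gaussian entropy bound given $W$. This gives
\[
I(U;V|U_i,W)\le\tfrac12\E\log\det(\Id+\eta\hat\Lambda Q^{(i)}).
\]

\emph{Expansion.}
Put $H=\hat\Lambda^{1/2}Q\hat\Lambda^{1/2}$. Define $\tilde H$ in the same way from $\mathrm{diag}(\tilde A_1,\dots,\tilde A_K)$. Then $\|H-\tilde H\|\to0$, and $0\preceq\tilde H\preceq c\,\Id$ for a constant $c$. By~\eqref{eq:dist}, $\|(H-c)_+\|\to0$.

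For $x\ge0$, we have $0\le\log(1+x)-x+x^2/2\le\min(x^3/3,x^2/2)$. Use the cubic bound for eigenvalues $h\le2c$ of $H$. For the others, use the quadratic bound and $h^2\le4(h-c)^2$. We obtain
\begin{align*}
\E\tau\log(\Id+\eta H)&=\eta\,\E\tau H-\tfrac12\eta^2\|\tilde H\|^2+o(\eta^2)\\
&=\sum_{j,k}\Big(\eta\Lambda_{jk}\E\tau Q_{jk}-\tfrac12\eta^2\Lambda_{jk}^2\E\tau(\tilde A_j\tilde A_k)\Big)+o(\eta^2).
\end{align*}
The same expansion holds for $Q^{(i)}$, with the sum restricted to $j,k\ne i$. Substitute these expansions in~\eqref{eq:ozarow}. A term with $j=k$ is subtracted $K-1$ times and cancels. A term with $j\ne k$ is subtracted $K-2$ times and remains once. Now~\eqref{eq:offtrace} gives~\eqref{eq:price}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:shares}]
Let $V=\sqrt\theta\,z+G$, where $G$ is an independent standard Gaussian vector. Put $b_i=\frac2\theta I(M_i;V,M_{<i})$. By the chain rule,
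\[
\tfrac\theta2\,b([K])=T(M)+I(M;V)\le T(M)+\tfrac\theta2\E|z|^2,
\]
and
\[
I(M_S;V)=\sum_{i\in S}I(M_i;V|M_{S\cap[i-1]})\le\tfrac\theta2\,b(S).
\]
Finally, apply~\eqref{eq:dv1} to $V$, which is $\sqrt{1+\theta\sigma^2}$-sub-Gaussian, and to $W=M_S$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:main}, converse]
For each $\eta$, take a code that meets its tuple within $\eta^3$, and let $n$ be its length. We pass to subsequences of $\eta\to0$ as needed. We use the rates only through
\begin{equation}\label{eq:sum}
n\sum_{i\in S}(R_i+\eta^3)\ge T(M_S)+I(X;M_S).
\end{equation}
This holds because the right side equals $\sum_{i\in S}H(M_i)$. Put $x_S=\E[X|M_S]$ and $x_i=x_{\{i\}}$. Then $\|x_S\|^2\ge1-D_S-\eta^3$.

\emph{Step 1: consequences of a small excess rate.}
The Gaussian entropy bound and Jensen's inequality give
\[
\tfrac1nI(X;M)\ge-\tfrac12\E\tau\log\cov(X|M)\ge-\tfrac12\log(1-\|x_{[K]}\|^2).
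\]
Combining this with~\eqref{eq:att1} and~\eqref{eq:sum}, we find
\begin{equation}\label{eq:small}
\tfrac1nT(M)\le e\eta^2+o(\eta^2),\qquad \|x_{[K]}\|^2=1-D+O(\eta^2).
\end{equation}
We also find that $\E\tau\,\psi(\cov(X|M)/D)\to0$, where $\psi(x)=x-1-\log x$. For every $\epsilon>0$ there is $C_\epsilon$ such that $|x-1|\le\epsilon+C_\epsilon\psi(x)$ for all $x>0$. Hence
\begin{equation}\label{eq:white}
\|\cov(X|M)-D\Id\|_1\to0 .
\end{equation}
For $j\notin S$ we have $I(M_j;M_S)\le T(M)$. Thus~\eqref{eq:dv1} gives
\begin{equation}\label{eq:pred}
\|\E[x_j|M_S]\|=O(\eta).
\end{equation}
In particular, we may assume that $\langle x_i,x_j\rangle/\eta$ converges to a number $\gamma_{ij}$ for each $i\ne j$.

\emph{Step 2: the side distortions.}
Let $z_S=x_S-\sum_{i\in S}x_i$ and $z=z_{[K]}$. Since $\langle x_S,x_i\rangle=\|x_i\|^2$ for $i\in S$,
\begin{equation}\label{eq:xs}
\|x_S\|^2=\sum_{i\in S}\|x_i\|^2-2\eta\sum_{i<j,\ i,j\in S}\gamma_{ij}+\|z_S\|^2+o(\eta).
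\end{equation}
Take $S=[K]$, and use~\eqref{eq:att2} and~\eqref{eq:small}. It follows that $\|z\|\to0$ and $\|x_i\|^2\to\delta_i$. Moreover, $z_S=\E[z|M_S]+\sum_{j\notin S}\E[x_j|M_S]$. By~\eqref{eq:pred},
\[
\|z_S\|^2=\|\E[z|M_S]\|^2+o(\eta),
\]
and in particular $\|z_S\|\to0$.

The vector $z$ is $(K+1)$-sub-Gaussian. Apply Lemma~\ref{lem:shares} with $\theta=\eta/(\|z\|+\sqrt\eta)$, and divide the numbers $b_i$ by $n$. Both $\eta^2/\theta$ and $\theta\|z\|^2$ are $o(\eta)$. Therefore
\[
\|z_S\|^2\le b(S)+o(\eta),\qquad b([K])\le\|z\|^2+o(\eta).
\]
Define
\[
\ell_i^\eta=\frac{\|x_i\|^2+b_i-\delta_i}{\eta}-\sum_{j\ne i}\gamma_{ij}.
\]
By~\eqref{eq:small} and~\eqref{eq:xs}, $\sum_i\ell_i^\eta\le o(1)$. By~\eqref{eq:att3} and~\eqref{eq:xs},
\[
\zeta_S-\sum_{i\in S,\,j\notin S}\gamma_{ij}\le\ell^\eta(S)+o(1)\qquad(S\in\mathcal S).
\]
These inequalities remain valid after we add a common constant to the $\ell_i^\eta$ to make their sum zero. The vectors in $\R^{\mathcal S}$ that are bounded above by $(\ell(S))_S$ for some zero-sum $\ell$ form a polyhedral cone, which is closed. This proves~\eqref{eq:zeta}.

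\emph{Step 3: the matrices.}
By H\"older's inequality, $U=(x_1,\dots,x_K)$ is $\sqrt K$-sub-Gaussian. Also, $T(U)\le T(M)$. Let $W=Z_u$ and $\tilde A_i$ be given by Lemma~\ref{lem:price}. Then $(X,M)-U-W$ is a Markov chain, and $I(U;W)=o(n)$.

Write $A\approx A'$ when $\|A-A'\|_1\to0$. Since $I(X;W)=o(n)$, the argument for~\eqref{eq:white} gives $\cov(X|W)\approx\Id$. Also,
\[
\cov(X|W)=\cov(x_{[K]}|W)+\E[\cov(X|M)\,|\,W],
\]
so $\cov(x_{[K]}|W)\approx(1-D)\Id$. For any random vectors $y,y'$,
\[
\|\cov(y|W)-\cov(y'|W)\|_1\le\|y-y'\|\,(\|y\|+\|y'\|).
\]
Since $\|z_S\|\to0$ for all $S$, it follows from~\eqref{eq:block} that
\begin{equation}\label{eq:covs}
\cov(x_{[K]}-x_S|W)\approx\tilde A_{[K]\setminus S}.
\end{equation}
Taking $S=\emptyset$ gives $\tilde A_{[K]}\approx(1-D)\Id$. The $\tilde A_i$ are bounded in operator norm, so this convergence also holds in $\|\cdot\|$.

To make the sum exact, set $P=\max(\tilde A_{[K]}/(1-D),1)^{-1/2}$ and
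\[
A_i=P\tilde A_iP+\tfrac1K\big((1-D)\Id-P\tilde A_{[K]}P\big).
\]
We have $P\tilde A_{[K]}P=\min(\tilde A_{[K]},1-D)$. Hence the $A_i$ are positive semidefinite and sum to $(1-D)\Id$. Since $0\preceq P\preceq\Id$ and $\|P-\Id\|\to0$, we also have $\|A_i-\tilde A_i\|\to0$.

The expected profile of $(A_i)$ belongs to the compact convex set $\mathcal P$, so we may assume that it converges. Furthermore, by~\eqref{eq:dv1},
\[
\E\tau A_i=\|x_i\|^2-\|\E[x_i|W]\|^2+o(1)\to\delta_i .
\]
Thus the limit $(\delta,t,f)$ lies in $\mathcal P_\delta$. By~\eqref{eq:price} and~\eqref{eq:small},
\[
e\ge\sum_{i<j}\big(\lambda_{ij}\gamma_{ij}-\tfrac12\lambda_{ij}^2t_{ij}\big)
\]
for all real $\lambda_{ij}$. Maximizing over them proves~\eqref{eq:e}.

\emph{Step 4: the individual rates.}
Let $E_S=\cov(X-x_S|W)$. The error $X-x_{[K]}$ has mean zero given $(M,W)$. Hence~\eqref{eq:white} and~\eqref{eq:covs} give
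\[
E_S\approx D\Id+A_{[K]\setminus S}=\Id-A_S .
\]
By the Gaussian entropy bound,
\[
I(X;M_S)\ge I(X;M_S,W)-I(U;W)\ge-\tfrac n2\E\tau\log E_S-o(n).
\]
Since $\log\det$ is concave and $\Id-A_S\succeq D\Id$,
\[
\E\tau\log E_S\le\E\tau\log(\Id-A_S)+D^{-1}\|E_S-(\Id-A_S)\|_1 .
\]
Together with~\eqref{eq:sum}, this proves~\eqref{eq:r}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:main}, achievability]
Suppose that~\eqref{eq:r}--\eqref{eq:e} hold. Put $\lambda_{ij}=\gamma_{ij}/t_{ij}$, with $\lambda_{ij}=0$ when $t_{ij}=0$. In this part, $\tau=\frac1p\tr$.

The given profile is a limit of profiles of positive definite matrices with $\tau(A_i)=\delta_i$ exactly. Indeed, take an approximating tuple with normalized traces $a_i$, and replace $A_i$ by
\[
(1-\epsilon)A_i+(\delta_i-(1-\epsilon)a_i)\Id .
\]
Since $\delta_i>0$, the added term is positive definite if $\epsilon\to0$ slowly enough. Fix one such tuple, with profile $(\delta,t',f')$.

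Let $Y_1,\dots,Y_K\in\R^p$ be centered and jointly Gaussian, with
\begin{align*}
\E[Y_iY_j^T]&=\eta\lambda_{ij}A_iA_j\qquad(i\ne j),\\
\E[Y_iY_i^T]&=A_i+\eta\ell_i\Id-\frac\eta2\sum_{j\ne i}\lambda_{ij}(A_iA_j+A_jA_i).
\end{align*}
This covariance is positive definite for small $\eta$, and its blocks sum to $(1-D)\Id$. Let $X=\sum_iY_i+\sqrt D\,G$, where $G$ is an independent standard Gaussian vector. Then $X\sim\mathcal N(0,\Id_p)$ and $I(X;Y)=pR(D)$.

The decoder $\sum_{i\in S}Y_i$ has error $\sum_{j\notin S}Y_j+\sqrt D\,G$. Its distortion per sample is exactly
\[
1-\delta(S)-\eta\Big(\ell(S)+\sum_{i\in S,\,j\notin S}\lambda_{ij}t_{ij}'\Big).
\]
After each $Y_i$ is whitened, the joint covariance is $\Id+\eta H$. The diagonal blocks of $H$ vanish, and $H_{ij}\to\lambda_{ij}A_i^{1/2}A_j^{1/2}$. Therefore
\[
\tfrac1pT(Y)=-\tfrac1{2p}\log\det(\Id+\eta H)=\frac{\eta^2}2\sum_{i<j}\lambda_{ij}^2t_{ij}'+o(\eta^2).
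\]

It remains to divide the rate. The set function
\[
F_S=\tfrac1p\big(T(Y_S)+I(X;Y_S)\big)=\tfrac1p\Big(\sum_{i\in S}h(Y_i)-h(Y_S|X)\Big)
\]
is nondecreasing and supermodular, and it tends to $f_S'$ as $\eta\to0$. Hence $f'$ and $f$ are supermodular too. For a supermodular $f$ with $f_\emptyset=0$, consider the vectors $r$ that satisfy~\eqref{eq:r} with equality at $S=[K]$. They are exactly the convex combinations of the $K!$ vectors of increments of $f$ along the orderings of $[K]$~\cite{shapley}.

Write $r$ in this way. Let $(R_i)$ be the same convex combination of the increment vectors of $F$. These rates satisfy~\eqref{eq:vkg}, and their sum is $R(D)+T(Y)/p$. Theorem~\ref{theo:vkg} now gives an attainable triple. Finally, let $(t',f')\to(t,f)$. The attainable set is closed, by a diagonal argument. It is also preserved when $\zeta$ is decreased or $e$ is increased. Thus $(r,\zeta,e)$ is attainable.
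\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollaries~\ref{cor:weights} and~\ref{cor:sym}]
Sum~\eqref{eq:zeta} with the weights $w_S$. The $\ell_i$ cancel, and the Cauchy--Schwarz inequality gives
\[
\sum_Sw_S\zeta_S\le\sum_{i<j}d_{ij}\gamma_{ij}\le\Big(2e\sum_{i<j}d_{ij}^2t_{ij}\Big)^{1/2}.
\]
Equality is attained with $\gamma_{ij}$ proportional to $d_{ij}t_{ij}$. Every profile admits a vector $r$, by supermodularity. This proves~\eqref{eq:Gamma}.

The matrix $g_{ij}=t_{ij}-\delta_i\delta_j$ is a limit of Gram matrices of the $A_i-a_i\Id$. It is therefore positive semidefinite, with zero row sums. If $d_{ij}=|v_i-v_j|$ for Euclidean vectors $v_i$, then
\[
\sum_{i<j}d_{ij}^2g_{ij}=-\sum_{i,j}g_{ij}v_i^Tv_j\le0 .
\]
Hence $A_i=\delta_i$ is optimal. This completes the proof of Corollary~\ref{cor:weights}.

For equal balanced weights on the sets of size $k$, we have $\sum_Sw_S=K/k$ and $d_{ij}=2(K-k)/(K-1)$ for $i\ne j$. These are the distances of a regular simplex, so~\eqref{eq:sym} is necessary. To attain equality for all $k$ at once, take $p=1$, $\ell=0$ and $\gamma_{ij}=2\delta_1\sqrt{e/(K(K-1))}$. Equal rates satisfy~\eqref{eq:r} by symmetry and convexity.
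\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:scalar}]
1) For fixed $e$, the vectors $\zeta$ allowed by $\mathcal A_1$ form the sum of a compact convex set and a polyhedral cone. This set is closed and convex. Its support function is finite only at zero and at positive multiples of balanced weights. Every pseudometric on at most three points is Euclidean. By Corollary~\ref{cor:weights}, no point of $\mathcal A$ can be separated from $\mathcal A_1$.

2) Every $t$ that comes from $\mathcal P_\delta$ has the stated properties. Conversely, a positive semidefinite $4\times4$ matrix with nonnegative entries is a sum of outer products of nonnegative vectors~\cite{mm}. We may thus write $t=\sum_l\pi_lv_lv_l^T$, where $\pi_l>0$ and each $v_l$ has nonnegative entries that sum to $1-D$. The row sums give $\sum_l\pi_lv_l=\delta$, and hence $\sum_l\pi_l=1$. So $t$ comes from a convex combination of profiles with $p=1$. Such a combination is a limit of profiles of diagonal matrices.

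3) Give weight $1/2$ to each adjacent pair. Then $d_{ij}=1$ for adjacent indices, and $d_{ij}=2$ for the other distinct indices. Rescale the matrices so that they sum to $\Id$.

For $K=4$, the choice $p=1$ gives $\sum_{i<j}d_{ij}^2t_{ij}=3/4$. The matrices $A_1=A_3=\mathrm{diag}(\frac12,0)$ and $A_2=A_4=\mathrm{diag}(0,\frac12)$ give the value $1$.

For $K=5$, diagonal matrices give at most the maximum of $q(a)=\sum_{i<j}d_{ij}^2a_ia_j$ over the probability simplex. Since $q(1,-2,1,0,0)=0$, the function $q$ is affine along this direction and along its cyclic shifts. A maximizer of smallest support therefore has no three consecutive positive coordinates. Up to rotation, its support lies in $\{1,2,4\}$. With $c=a_1+a_2$,
\[
q(a)\le c^2/4+4c(1-c)\le16/15 .
\]
Now take $A_j=\frac25v_jv_j^T$, where $v_j=(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)^T$. These matrices sum to $\Id_2$ and have normalized trace $1/5$. They give
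\[
\sum_{i<j}d_{ij}^2t_{ij}=\frac25\Big(\cos^2\frac{2\pi}5+4\cos^2\frac{4\pi}5\Big)=\frac{15+3\sqrt5}{20}>\frac{16}{15}.
\]
The proof of~\eqref{eq:Gamma} applies to each restricted class of profiles, so both claims follow.

4) Approximate the time-sharing fractions by rational numbers. We obtain a product test channel from $X\in\R^n$ to outputs $M_1,\dots,M_K$ that satisfies~\eqref{eq:sum}. The converse uses only~\eqref{eq:sum} and the distortions, so it applies to this channel. Different source samples, with their outputs and observations, are independent. Hence every $n\times n$ block of $Q_u$ and of $\min(Q_u,2\sigma^2)$ is diagonal. The matrices $A_i$ constructed in Step~3 are then diagonal too.
\end{IEEEproof}

\end{document}
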